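# Adaptive Constraint Projection Methods for Strongly Monotone Variational Inequalities: Optimal Dependence on the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strongly monotone stochastic variational inequalities, with mean-square Lipschitz samples, over a linearly regular intersection of $m$ convex sets. For the incremental projection method with uniformly sampled constraints, the known squared error bounds scale as $m/k$ after $k$ iterations. Wang and Bertsekas asked what can be gained by sampling constraints according to their observed importance. We give a rule that uses one projection per iteration and attains mean squared error $O(1/k+m^3/k^3)$ when the other problem constants are fixed. For $k\ge m\geq 2$, regularity constant at least 5, and unrestricted dimension, we prove a matching lower bound for all randomized methods that use $k$ projections and $k$ function samples. In the same setting, every method whose constraint order is chosen in advance has worst-case error $\Omega(m^2/k^2)$.

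**Key words:** variational inequalities, random projection, incremental method, importance sampling, multi-armed bandit, lower bound.

## 1 Introduction

Let $X_1,\ldots,X_m$ be closed convex subsets of $\Re^n$ with nonempty intersection $X$, and let $F:\Re^n\mapsto\Re^n$ be strongly monotone. We seek the solution $x^*\in X$ of the variational inequality (VI)

$$F(x^*)'(x-x^*)\ge 0,\qquad \forall\,x\in X. \tag{1}$$

We have access to unbiased samples $f(x,v)$ of $F(x)$, and to the projections $\Pi_i$ onto the individual sets $X_i$. For this setting, Wang and Bertsekas [WaB15] introduced the incremental constraint projection method, which is related to the optimization methods of Nedić [Ned11]. Without relaxation of the projections, it reads

$$z_k=x_k-\alpha_kf(x_k,v_k),\qquad x_{k+1}=\Pi_{w_k}z_k. \tag{2}$$

When the indexes $w_k$ are sampled uniformly, their squared error bound is proportional to $m\alpha_k$. This corresponds to $m/k$ for stepsizes of order $1/k$. The factor $m$ disappears if $w_k$ is the index of the most distant set, but finding that set takes $m$ projections. In Sections 3.3 and 6 of [WaB15], the authors suggest selecting $w_k$ by importance sampling based on the history of the iterates, and leave the analysis of such rules open.

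In this paper we determine how much such rules can gain. Let $\sigma$ be the strong monotonicity constant, $L$ the mean-square Lipschitz constant, $B^2$ a bound on the second moment of $f(x^*,v)$, and $\eta$ the linear regularity constant (see Section 2). Let $\kappa=L/\sigma$. Our results are as follows.

- There is a sampling rule, depending on these constants and on past indexes and projection lengths, for which iteration (2) satisfies
$$\mathbf E\big[\|x_k-x^*\|^2\big]=O\left(\frac{\eta B^2}{\sigma^2}\Big(\frac1k+\frac{\kappa^2m^3}{k^3}\Big)+\frac{\kappa^6\|x_0-x^*\|^2}{k^3}\right).$$
A simpler rule, which needs no knowledge of $\eta$ or $B$, satisfies the same bound up to a factor $\ln^2(1+m)$.

- If $m\ge2$, $\eta\ge5$, and the dimension is unrestricted, every randomized method that uses $k$ projections and $k$ function samples has worst-case mean squared error
$$\Omega\left(\frac{B^2}{\sigma^2}\Big(\frac1k+\min\Big\{1,\frac{\eta m^3}{k^3}\Big\}\Big)\right).$$
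If its constraint indexes are chosen in advance, the error is also $\Omega\big(B^2\sigma^{-2}\min\{1,\eta m^2/k^2\}\big)$.

Thus, for fixed problem constants and $k\ge m$, a change of the sampling distribution makes iteration (2) optimal within a constant factor among all methods with the same information. The number of constraints stops affecting the order of the worst-case error when $k$ reaches the order of $m^{3/2}$, and no sooner.

Random constraint projection for VIs has been developed further by Iusem et al. [IJT17], Cui and Shanbhag [CuS19], and Chakraborty and Nedić [ChN24]. Their estimates use the expected progress of a single sampled constraint step. For uniform sampling, linear regularity guarantees only that this progress is a fraction $1/(m\eta)$ of the squared distance to $X$. For convex minimization, Wang et al. [WCLG15] reduce the factor $m$ to $m/r$ by examining $r$ sets per iteration, which leaves the factor $m$ in the count of projections.

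The idea of favoring violated constraints goes back at least to Clarkson [Cla95]. The work closest to ours in motivation is that of Cotter, Gupta, and Pfeifer [CGP16]. They learn a distribution over the constraints of a convex minimization problem, and confine the polynomial dependence on $m$ to lower-order terms. Wei et al. [WHZ20] sample according to multiplier estimates, and Müller et al. [MDBE26] maintain a working set of recently violated constraints. These works concern optimization. We are not aware of earlier matching bounds for problem (1).

The closest complexity results concern minimization of the maximum of $m$ Lipschitz convex functions to accuracy $\epsilon$. Carmon et al. [CJJS21] proved a lower bound of order $m\epsilon^{-2/3}$. Building on their ball acceleration method, Asi et al. [ACJJS21] obtained complexity $m\epsilon^{-2/3}+\epsilon^{-2}$ up to logarithmic factors. Our hard problems adapt the chain of [CJJS21] and the hiding technique of Woodworth and Srebro [WoS16] to projections onto linearly regular sets. Our upper bound uses a different mechanism, which needs neither an objective function nor acceleration. As a by-product, it removes the logarithmic factors just mentioned.

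Section 2 contains the assumptions and an outline of the analysis. Section 3 defines the sampling rules and proves the upper bound. Section 4 proves the lower bounds, and Section 5 gives the application to minimax problems.

We write $x'$ for the transpose and $\|x\|$ for the Euclidean norm of $x$. The projection onto $X$ is $\Pi$, and the distances from $x$ to $X$ and $X_i$ are $\mathrm d(x)$ and $\mathrm d_i(x)$. The starting point $x_0$ is deterministic, and $\mathcal F_k$ denotes the history $\{v_t,w_t\mid t<k\}$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Assumptions and Preliminaries

We use the conditions of [WaB15] on the mapping, its samples, and the sets.

**Assumption 1** *There are positive scalars $\sigma,L,B$ such that, for all $x,y\in\Re^n$ and $k\ge0$, with probability 1,*

$$\big(F(x)-F(y)\big)'(x-y)\ge\sigma\|x-y\|^2,\qquad \mathbf E\big[f(x,v_k)\mid\mathcal F_k\big]=F(x),$$

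$$\mathbf E\big[\|f(x,v_k)-f(y,v_k)\|^2\mid\mathcal F_k\big]\le L^2\|x-y\|^2,\qquad \mathbf E\big[\|f(x^*,v_k)\|^2\mid\mathcal F_k\big]\le B^2.$$

It follows that $F$ is $L$-Lipschitz, that $\kappa\ge1$, that $\|F(x^*)\|\le B$, and that

$$\mathbf E\big[\|f(x_k,v_k)\|^2\mid\mathcal F_k\big]\le2L^2\|x_k-x^*\|^2+2B^2. \tag{3}$$

**Assumption 2** *There is a scalar $\eta\ge1$ such that $\mathrm d^2(x)\le\eta\max_i\mathrm d_i^2(x)$ for all $x\in\Re^n$.*

We denote $G=\sqrt\eta\,B$.

Let us outline the argument for $\kappa=1$. The difficulty in analyzing (2) is the term $-2\alpha_kF(x^*)'(z_k-x^*)$, which may be positive when $z_k\notin X$. By Lemma 1 below, it is bounded by $2\alpha_kG$ times a *fixed* average of the distances $\mathrm d_i(z_k)$. So the sampling rule need only compete with the best fixed constraint, which is a multi-armed bandit problem.

Learning in this problem costs about $m$ times the size of the largest reward, and the distances have no useful a priori bound. We therefore truncate them at a level $\rho$. To handle points with larger violations, we reuse the indexes sampled earlier. Their empirical distribution gives a second bound on the troublesome term, valid on all of $\Re^n$.

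Over $K$ iterations with error of order $\epsilon$, this allows $\rho$ to be as small as $\epsilon\sqrt{m/K}$. The resulting balance is

$$\epsilon^2\approx\frac{G}{\sigma K}\big(\sqrt K\,\epsilon+m\rho\big),$$

which produces the two terms $1/K$ and $m^3/K^3$.

The first lemma is an instance of the theorem of the alternative of [FGH57].

**Lemma 1** *Under Assumptions 1 and 2, there is a probability vector $q\in\Re^m$ such that*

$$-F(x^*)'(x-x^*)\le G\sum_{i=1}^mq_i\,\mathrm d_i(x),\qquad\forall\,x\in\Re^n.$$

*Proof.* Define the convex functions $h_i(x)=F(x^*)'(x-x^*)+G\,\mathrm d_i(x)$. Applying (1) to $\Pi x$, we obtain $F(x^*)'(x-x^*)\ge-B\,\mathrm d(x)$. Hence $\max_ih_i(x)\ge0$ by Assumption 2. The convex set

$$U=\{r\in\Re^m\mid \text{for some } x,\ r_i>h_i(x)\text{ for all }i\}$$

therefore excludes the origin, so some $q\ne0$ satisfies $q'r\ge0$ on $U$. Since $U$ is closed under increasing any coordinate, $q\ge0$. We normalize $q$ and let $r_i\downarrow h_i(x)$. ■

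The second lemma is a projection inequality in which the comparison point may be infeasible.

**Lemma 2** *Let $z\in\Re^n$, $x^+=\Pi_iz$, and $D=\|z-x^*\|^2-\|x^+-x^*\|^2$. Then $D\ge\mathrm d_i^2(z)$, and*

$$2(z-x^+)'(u-x^*)\le D+\mathrm d_i^2(u),\qquad\forall\,u\in\Re^n.$$

*Proof.* We have $z-x^+=\mathrm d_i(z)\zeta$, where $\zeta$ is a subgradient of $\mathrm d_i$ at $z$ and $\|\zeta\|\le1$. Thus

$$\begin{aligned}
2(z-x^+)'(u-x^*)&=D+\|z-x^+\|^2+2\,\mathrm d_i(z)\,\zeta'(u-z)\\
&\le D+2\,\mathrm d_i(z)\,\mathrm d_i(u)-\mathrm d_i^2(z).
\end{aligned}$$

Taking $u=x^*$ proves the first assertion. The second follows from $2ab-a^2\le b^2$. ■

## 3 Convergence of Adaptive Projection Algorithms

We divide the iterations into stages of geometrically increasing length, as in epoch-based stochastic gradient methods [HaK14]. Stage $j\ge0$ consists of the iterations $k_j\le k<k_{j+1}$, where $k_0=0$ and $k_{j+1}=k_j+K_j$. Its length and its constant stepsize are

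$$K_j=8^j\lceil210\kappa^2\rceil,\qquad \alpha_k=\bar\alpha_j=\frac{21}{\sigma K_j}. \tag{4}$$

In particular, $\bar\alpha_j\le\sigma/(10L^2)$.

Let $\pi_j(i)$ be the fraction of the iterations of stage $j-1$ in which index $i$ was used, and let $\pi_0$ be uniform. During stage $j$ we draw $w_k$, conditionally independently of $v_k$ given $\mathcal F_k$, with probabilities

$$p_k(i)=\frac13\Big(\frac1m+\pi_j(i)+\lambda_k(i)\Big). \tag{5}$$

The probability vector $\lambda_k$ is computed from the projection lengths $s_t=\mathrm d_{w_t}(z_t)=\|x_{t+1}-z_t\|$ observed in the current stage. We consider two rules.

*Proportional rule.* Let $\lambda_k(i)$ be proportional to

$$S_k(i)=\sum_{k_j\le t<k,\ w_t=i}s_t,$$

and let $\lambda_k$ be uniform if all these sums vanish. For this rule we set $A=3\ln(1+m)$.

*Polynomial rule.* With the threshold $\rho_j$ defined below, let

$$H_k(i)=\sum_{k_j\le t<k,\ w_t=i}\frac{\min\{s_t/\rho_j,1\}}{p_t(i)},\qquad \lambda_k(i)=\frac{9m}{\big(\nu_k-H_k(i)\big)^2},$$

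where $\nu_k>\max_iH_k(i)$ is the unique scalar for which $\sum_i\lambda_k(i)=1$. This is a version of the polynomial forecaster of Audibert and Bubeck [AuB09], with importance-weighted rewards as in [ACFS02]. For this rule we set $A=6$.

For both rules, we define the positive scalars $\epsilon_j$ and $\rho_j$ by

$$\epsilon_j^2=\Big(\frac{MAG}{\sigma}\Big)^2\Big(\frac1{K_j}+\frac{\kappa^2m^3}{K_j^3}\Big),\qquad \rho_j=\kappa\epsilon_j\sqrt{\frac m{K_j}},\qquad M=2^{40}. \tag{6}$$

The numerical constants are very conservative. The polynomial rule serves to identify the exact order of the error, and we do not count the arithmetic needed to find $\nu_k$. For the proportional rule, the quantities (6) appear only in the analysis, and sampling takes $O(\ln(1+m))$ operations per iteration with a tree of partial sums.

In the proofs of this section we translate the origin so that $x^*=0$, and we write

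$$b=F(x^*),\qquad f_k=f(x_k,v_k),\qquad D_k=\|z_k\|^2-\|x_{k+1}\|^2,\qquad a_k=\mathbf E\big[\|x_k\|^2\big].$$

By Lemma 2, $D_k\ge s_k^2$. Together with Eq. (3), this shows by induction that $x_k$, $z_k$, $f_k$, and $s_k$ have finite second moments.

### 3.1 Properties of the Sampling Rules

We first show that the total truncated violation of any one constraint is controlled by the projections actually performed.

**Lemma 3** *For either rule, every stage $j$, and every index $i$,*

$$\mathbf E\Big[\sum_{k=k_j}^{k_{j+1}-1}\min\{\mathrm d_i(z_k),\rho_j\}\ \Big|\ \mathcal F_{k_j}\Big]\le A\,\mathbf E\big[S+m\rho_j\mid\mathcal F_{k_j}\big],\qquad\text{where } S=\sum_{k=k_j}^{k_{j+1}-1}s_k.$$

*Proof.* Write $\rho=\rho_j$, and let all sums over $k$ range over the stage. Given $\mathcal F_k$ and $v_k$, the point $z_k$ is fixed and $w_k=i$ with probability $p_k(i)$. So the left-hand side equals $\mathbf E[W_i\mid\mathcal F_{k_j}]$, where

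$$W_i=\sum_{k:\,w_k=i}\frac{\min\{s_k,\rho\}}{p_k(i)}.$$

We will show that $W_i\le A(S+m\rho)$ on every sample path.

Consider the proportional rule. We may assume that $S>0$. With $c=S/m$, Eq. (5) gives $p_k(i)\ge\big(c+S_k(i)\big)/(3S)$. The scalar $r_k=\min\{s_k,\rho\}/\big(c+S_k(i)\big)$ is at most $\rho/c$, so

$$r_k\le(1+r_k)\ln(1+r_k)\le\Big(1+\frac\rho c\Big)\ln\frac{c+S_k(i)+s_k}{c+S_k(i)}.$$

The logarithms telescope over the iterations with $w_k=i$, and their sum is at most $\ln\big((c+S)/c\big)=\ln(1+m)$. Hence $W_i\le3(S+m\rho)\ln(1+m)$.

Consider the polynomial rule, and define

$$\Phi(H)=\min_{\nu>\max_lH(l)}\Big\{\nu+\sum_{l=1}^m\frac{9m}{\nu-H(l)}\Big\}.$$

Then $\Phi(0)=6m$ and $\Phi(H)\ge\max_lH(l)$. For $H=H_k$ the minimum is attained at $\nu_k$.

At iteration $k$, only the coordinate $l=w_k$ changes. It increases by $h=\min\{s_k/\rho,1\}/p_k(l)$. Let $g=\nu_k-H_k(l)=3\sqrt{m/\lambda_k(l)}$. By Eq. (5),

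$$p_k(l)\ge\frac13\Big(\frac1m+\lambda_k(l)\Big)\ge\frac23\sqrt{\frac{\lambda_k(l)}m}=\frac2g,$$

so $h\le g/2$. Therefore $\nu_k$ remains admissible after the update, and $\Phi$ increases by at most

$$\frac{9m}{g-h}-\frac{9m}g\le\frac{18mh}{g^2}=2\lambda_k(l)h\le\frac{6s_k}\rho.$$

Since $W_i/\rho$ is the value of $H(i)$ at the end of the stage, we obtain $W_i\le6m\rho+6S$. ■

The next lemma explains the role of $\pi_j$. Define $\Delta_0=4m\bar\alpha_0G^2$ and, for $j\ge0$,

$$\Delta_{j+1}=\frac{2\|e_j\|^2}\sigma+\frac1{2\bar\alpha_jK_j}\sum_{k=k_j}^{k_{j+1}-1}D_k,\qquad e_j=\frac1{K_j}\sum_{k=k_j}^{k_{j+1}-1}(f_k-b)+\frac{x_{k_{j+1}}-x_{k_j}}{\bar\alpha_jK_j}. \tag{7}$$

Each $\Delta_j$ is nonnegative, integrable, and determined by $\mathcal F_{k_j}$. The algorithm does not use it.

**Lemma 4** *Under Assumptions 1 and 2, on every sample path, for all $j\geq 0$ and all $u\in\Re^n$,*

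$$-2\bar\alpha_j\,b'(u-x^*)\le2\bar\alpha_j\Delta_j+\frac{\bar\alpha_j\sigma}4\|u-x^*\|^2+\frac18\sum_{i=1}^m\pi_j(i)\,\mathrm d_i^2(u).$$

*Proof.* For $j=0$, Lemma 1 bounds the left-hand side by

$$2\bar\alpha_0G\max_i\mathrm d_i(u)\le8m\bar\alpha_0^2G^2+\frac1{8m}\max_i\mathrm d_i^2(u),$$

which suffices.

To obtain the inequality for $j+1$, note that the vectors $z_k-x_{k+1}=x_k-x_{k+1}-\bar\alpha_jf_k$ of stage $j$ sum to $-\bar\alpha_jK_j(b+e_j)$. Adding the inequality of Lemma 2 over that stage, we have

$$-2\bar\alpha_jK_j(b+e_j)'u\le\sum_kD_k+K_j\sum_i\pi_{j+1}(i)\,\mathrm d_i^2(u).$$

Since $e_j'u\le2\|e_j\|^2/\sigma+\sigma\|u\|^2/8$, it follows that

$$-b'u\le\Delta_{j+1}+\frac\sigma8\|u\|^2+\frac1{2\bar\alpha_j}\sum_i\pi_{j+1}(i)\,\mathrm d_i^2(u).$$

We finish by multiplying by $2\bar\alpha_{j+1}=\bar\alpha_j/4$. ■

### 3.2 Convergence Rate

We now couple the error at the start of a stage with the quantity $\delta_j=\mathbf E[\Delta_j]/(\sigma\kappa^2)$.

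**Lemma 5** *Under Assumptions 1 and 2, for either rule and every $j$, there is a scalar $\Gamma_j\geq 0$ such that:*

*(a) $a_{k_{j+1}}\le e^{-21}a_{k_j}+\Gamma_j$, and $a_k\le a_{k_j}+\Gamma_j$ for $k_j\le k\le k_{j+1}$.*

*(b) $\Gamma_j\le2^{-24}\big(a_{k_j}+\delta_j+\epsilon_j^2\big)$.*

*(c) $\delta_{j+1}\le a_{k_j}+\Gamma_j$.*

*Proof.* We drop the stage index, write $\alpha=\bar\alpha_j$ and $a=a_{k_j}$, and let sums over $k$ range over the stage.

(a) Let $\mu=(1+16m\alpha\Delta/\rho^2)^{1/2}$. We claim that for all $u\in\Re^n$ and all $k$ in the stage,

$$-2\alpha b'u\le\frac{\alpha\sigma}4\|u\|^2+\frac38\sum_ip_k(i)\,\mathrm d_i^2(u)+2\alpha G\mu\sum_iq_i\min\{\mathrm d_i(u),\rho\}. \tag{8}$$

If $\max_i\mathrm d_i(u)\le\mu\rho$, then $\mathrm d_i(u)\le\mu\min\{\mathrm d_i(u),\rho\}$ for all $i$, and Eq. (8) follows from Lemma 1. Otherwise $2\alpha\Delta\le\frac1{8m}\sum_i\mathrm d_i^2(u)$, and Eq. (8) follows from Lemma 4 and the inequality $1/m+\pi(i)\le3p_k(i)$.

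By unbiasedness and strong monotonicity,

$$\mathbf E\big[\|z_k\|^2\big]\le(1-2\alpha\sigma)a_k-2\alpha\mathbf E[b'x_k]+\alpha^2\mathbf E\big[\|f_k\|^2\big].$$

Since $x_k=z_k+\alpha f_k$ and $\alpha\sigma\le1$, we have

$$-2\alpha b'x_k\le-2\alpha b'z_k+\alpha^2\big(B^2+\|f_k\|^2\big),\qquad \frac{\alpha\sigma}4\|z_k\|^2\le\frac{\alpha\sigma}2\|x_k\|^2+\frac{\alpha^2}2\|f_k\|^2.$$

Also, $\mathbf E\big[\sum_ip_k(i)\,\mathrm d_i^2(z_k)\big]=\mathbf E[s_k^2]\le\mathbf E[D_k]$. Combining these relations with Eq. (8) for $u=z_k$ and with Eq. (3), we obtain

$$\mathbf E\big[\|z_k\|^2\big]\le\Big(1-\frac32\alpha\sigma+5\alpha^2L^2\Big)a_k+\frac38\mathbf E[D_k]+\gamma_k,$$

where

$$\gamma_k=6\alpha^2B^2+2\alpha G\,\mathbf E\Big[\mu\sum_iq_i\min\{\mathrm d_i(z_k),\rho\}\Big].$$

The left-hand side equals $a_{k+1}+\mathbf E[D_k]$, and $5\alpha^2L^2\le\alpha\sigma/2$. Hence

$$a_{k+1}+\frac12\mathbf E[D_k]\le(1-\alpha\sigma)a_k+\gamma_k. \tag{9}$$

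Since $\alpha\sigma K=21$, part (a) follows with $\Gamma=\sum_k\gamma_k$. For later use, we add Eq. (9) over the stage to obtain

$$\alpha\sigma\sum_ka_k+\frac12\bar D\le a+\Gamma,\qquad\text{where }\bar D=\sum_k\mathbf E[D_k]. \tag{10}$$

(b) Let $\bar\mu=\mathbf E[\mu^2]^{1/2}$. By Eqs. (4) and (6), $\bar\mu^2=1+336\,\delta/\epsilon^2$. The variable $\mu$ is determined at the start of the stage, and $\mathbf E[S^2]\le K\bar D$. So Lemma 3 and the Cauchy-Schwarz inequality give

$$\Gamma\le6\alpha^2B^2K+2\alpha GA\,\mathbf E\big[\mu(S+m\rho)\big]\le6\alpha^2B^2K+2\alpha GA\,\bar\mu\Big(\sqrt{K\bar D}+m\rho\Big).$$

Let $\tau=21/M$. Equations (4) and (6) imply that

$$\alpha B\sqrt K\le\alpha GA\sqrt K\le\tau\epsilon,\qquad \alpha GAm\rho=\frac{21AG}\sigma\,\kappa\Big(\frac mK\Big)^{3/2}\epsilon\le\tau\epsilon^2.$$

Using $\bar\mu\ge1$ and $6\tau\le1$, we obtain

$$\Gamma\le6\tau^2\epsilon^2+2\tau\epsilon\bar\mu\sqrt{\bar D}+2\tau\bar\mu\epsilon^2\le\tau\bar D+4\tau\bar\mu^2\epsilon^2.$$

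By Eq. (10), the right-hand side is at most $2\tau(a+\Gamma)+4\tau(\epsilon^2+336\,\delta)$. Since $2\tau\le1/2$, this yields $\Gamma\le2688\,\tau(a+\delta+\epsilon^2)$. Finally, $2688\,\tau<2^{-24}$.

(c) Let $V=a+\Gamma$ and $\bar a=K^{-1}\sum_ka_k$. In Eq. (7), split $f_k-b$ into $F(x_k)-b$ and the martingale difference $f_k-F(x_k)$. By Lipschitz continuity, orthogonality of martingale differences, and Eq. (3),

$$\frac13\mathbf E\big[\|e_j\|^2\big]\le L^2\bar a+\frac{2L^2\bar a+2B^2}K+\frac{2(a+a_{k_{j+1}})}{(\alpha K)^2}.$$

Here $\bar a\le V/21$ by Eq. (10), $a+a_{k_{j+1}}\le2V$ by part (a), and $(\alpha K)^2=441/\sigma^2$. Moreover, $6\alpha^2B^2K\le V$ implies $2B^2/K\le\sigma^2V/1323$. Therefore

$$\mathbf E\big[\|e_j\|^2\big]\le3L^2V\Big(\frac3{21}+\frac1{1323}+\frac4{441}\Big)=\frac{202}{441}L^2V.$$

Using $\bar D\le2V$, we conclude that

$$\delta_{j+1}=\frac{2\,\mathbf E[\|e_j\|^2]}{L^2}+\frac{\bar D}{42\kappa^2}\le\frac{404}{441}V+\frac1{21}V\le V.\qquad ■$$

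We can now prove the main upper bound.

**Proposition 1 (Convergence Rate of Adaptive Projection)** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by iteration (2) with stepsizes (4) and probabilities (5). There is an absolute constant $C$ such that, for all $k\ge1$,*

$$\mathbf E\big[\|x_k-x^*\|^2\big]\le C\left(\frac{A^2\eta B^2}{\sigma^2}\Big(\frac1k+\frac{\kappa^2m^3}{k^3}\Big)+\frac{\kappa^6\|x_0-x^*\|^2}{k^3}\right),$$

*where $A=6$ for the polynomial rule and $A=3\ln(1+m)$ for the proportional rule.*

*Proof.* Let $Y_j=a_{k_j}+2^{-12}\delta_j$. By Lemma 5,

$$Y_{j+1}\le\big(e^{-21}+2^{-12}\big)a_{k_j}+2^{-23}\big(a_{k_j}+\delta_j+\epsilon_j^2\big)\le2^{-10}Y_j+\epsilon_j^2.$$

Equation (6) gives $\epsilon_l^2\le2^{9(j-l)}\epsilon_j^2$ for $l\le j$. Unrolling the recursion, we obtain

$$Y_j\le2^{-10j}Y_0+2^{10}\epsilon_j^2.$$

Since $K_0\le211\kappa^2$,

$$\delta_0=\frac{84\,mG^2}{\sigma^2\kappa^2K_0}\le84\cdot211^2\,\frac{\kappa^2mG^2}{\sigma^2K_0^3}\le\epsilon_0^2.$$

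It follows that

$$Y_j\le(K_0/K_j)^3\|x_0\|^2+(2^{10}+1)\epsilon_j^2.$$

If $k$ belongs to stage $j$, then $a_k\le2Y_j+\epsilon_j^2$ by Lemma 5(a),(b), and $K_j\ge7k/8$. Substituting the definition of $\epsilon_j$ completes the proof. ■

### 3.3 Extension to Subgradient Projections

Suppose that $X_i=\{x\mid c_i(x)=0\}$, where $c_i$ is nonnegative, convex, and 1-Lipschitz, and that $\mathrm d^2(x)\le\eta\max_ic_i^2(x)$ for all $x$. Replace the projection in (2) by

$$x_{k+1}=z_k-s_k\zeta_k,\qquad s_k=c_{w_k}(z_k),\qquad\zeta_k\in\partial c_{w_k}(z_k).$$

The proofs of Lemmas 1 and 2 use only these properties, and the subsequent proofs use the geometry of the sets only through those lemmas. Hence Prop. 1 holds for this iteration, with $c_i$ in place of $\mathrm d_i$ throughout.

## 4 Lower Bounds for Projection Algorithms

Let $\mathcal P=\mathcal P(m,\eta,\sigma,B)$ be the class of problems, of any dimension, that have $m$ sets, satisfy Assumptions 1 and 2 with $L=\sigma$, and have $\|x^*\|\le B/\sigma$.

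A *$k$-query method* knows these parameters and the dimension. It may request at most $k$ projections $\Pi_iz$ and at most $k$ samples $f(x,v)$, each with a fresh unobserved $v$, and it then outputs a point $\hat x$. Its queries and its output are arbitrary measurable functions of a random seed and of the previous answers. In particular, it may use momentum, dual variables, and unlimited memory.

We say that the method has a *preassigned order* if the sequence of indexes $i$ depends on the seed but not on the answers. This includes cyclic order, random reshuffling, and independent sampling from any fixed distribution.

### 4.1 A Family of Hard Problems

Let $\eta\ge5$ and let $T\ge2$ be even. Choose orthonormal vectors $u_1,\ldots,u_T\in\Re^N$ and labels $i_1,\ldots,i_T\in\{1,\ldots,m\}$ with $i_t\ne i_{t+1}$. We take $Q=T$ for general labels, and we may take $Q=\sqrt{2T}$ when the labels alternate between two values. Define

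$$\omega=\min\Big\{\sqrt{\frac\eta{20}},\,Q\sqrt T\Big\},\qquad\theta=\frac{B\omega}{16\sigma QT^2},\qquad R=4T^{3/2}\theta,$$

so that

$$R^2=\frac{B^2}{16\sigma^2}\min\Big\{1,\frac\eta{20Q^2T}\Big\}. \tag{11}$$

For $y\in\Re^N$, let $\xi_0(y)=4T\theta$ and $\xi_t(y)=u_t'y$ for $t\geq 1$. Let

$$\phi_t(y)=\max\{\xi_{t-1}(y)-\xi_t(y)-\theta,\,0\},\qquad\psi_i(y)=\Big(\sum_{t:\,i_t=i}\phi_t^2(y)\Big)^{1/2}.$$

For both choices of $Q$ we have

$$\sum_{t=1}^T\phi_t(y)\le Q\max_i\psi_i(y), \tag{12}$$

where the alternating case follows from the Cauchy-Schwarz inequality.

The variable of the problem is $x=(y,h)\in\Re^N\times\Re$. With $Z=\{(y,h)\mid\|y\|\le R,\ h\le0\}$, we define

$$X_i=\{(y,h)\in Z\mid h+\omega\psi_i(y)\le0\},\qquad f(x,v)=F(x)=\sigma x-(0,B/2). \tag{13}$$

Note that $F$ carries no information about the vectors or the labels.

**Lemma 6** *Problem (13) belongs to $\mathcal P$. Its solution $x^*=(y^*,h^*)$ satisfies $u_t'y^*\ge2T\theta$ for $t=1,\ldots,T$.*

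*Proof.* Put $u_0=0$. Since consecutive labels differ, the vectors $u_{t-1}-u_t$ with $i_t=i$ are orthogonal, and their norms are at most $\sqrt2$. So the convex function $\psi_i$ is $\sqrt2$-Lipschitz, and $h+\omega\psi_i(y)$ is Lipschitz with constant $\Lambda=\sqrt{1+2\omega^2}$.

Given $x$, let $r=\max_i\mathrm d_i(x)$, and let $\tilde x=(\tilde y,\tilde h)$ be the projection of $x$ onto $Z$. Since $X_i\subset Z$, we have $\|x-\tilde x\|\le r$ and, by nonexpansiveness, $\mathrm d_i(\tilde x)\le r$. Hence $\tilde h+\omega\psi_i(\tilde y)\le\Lambda r$ for all $i$, so $(\tilde y,\tilde h-\Lambda r)\in X$. Assumption 2 follows:

$$\mathrm d^2(x)\le(1+\Lambda)^2r^2\le(4+4\omega^2)r^2\le\eta r^2.$$

The solution minimizes $\sigma\|x\|^2-Bh$ over $X$. The point $\big(4T\theta\sum_tu_t,\,0\big)$ is feasible and has norm $R$, so

$$\sigma\|x^*\|^2+B\omega\max_i\psi_i(y^*)\le\sigma R^2.$$

Thus $\|x^*\|\le R\le B/(4\sigma)$ and $\|F(x^*)\|\le B$, which shows that the problem belongs to $\mathcal P$.

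The same inequality and Eq. (12) give $\sum_t\phi_t(y^*)\le Q\sigma R^2/(B\omega)=T\theta$. Since $\xi_t\ge\xi_{t-1}-\theta-\phi_t$, we obtain $\xi_t(y^*)\ge4T\theta-t\theta-T\theta\ge2T\theta$. ■

To track the information available to a method, we run it against a *truncated oracle*. This oracle maintains a level $\ell$, initially zero. On a query $(i,z)$, it first increases $\ell$ by one if $\ell<T$ and $i=i_{\ell+1}$. It then returns the projection of $z$ onto the set $X_i^\ell\supset X_i$ obtained by keeping in $\psi_i$ only the terms with $t\le\ell$.

**Lemma 7** *Fix a $k$-query method, and let $N=T+256(k+1)T^4$. Let $u_1,\ldots,u_T$ be a uniformly random orthonormal system, and let this system, the (possibly random) labels, and the seed be independent. Suppose that the final level of the truncated oracle is at most $T/2$ with probability at least $3/4$. Then, for some fixed problem (13), the method run with exact projections satisfies*

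$$\mathbf E\big[\|\hat x-x^*\|^2\big]\ge R^2/64.$$

*Proof.* Projecting the output onto $Z$ does not increase its error, so we assume that $\hat x\in Z$. Consider the run with the truncated oracle. Let $y_r$ be the $y$-component of the $r$th answer and $\ell_r$ the level at which it is given, counting the output as a last answer.

Fix $r$ and $t$. The event $\{\ell_r<t\}$, and the value of $y_r$ on this event, are determined by the seed, the labels, and $u_1,\ldots,u_{t-1}$. Given these, $u_t$ is uniform on the unit sphere of a subspace of dimension greater than $N-T$. By Chebyshev's inequality,

$$\mathbf P\big(\ell_r<t,\ |u_t'y_r|>\theta/2\big)\le\frac{4R^2}{\theta^2(N-T)}=\frac1{4(k+1)T}.$$

Therefore, with probability at least $3/4$,

$$|u_t'y_r|\le\theta/2\qquad\text{for all } r\text{ and all }t>\ell_r. \tag{14}$$

Assume that Eq. (14) holds, and let the $r$th query have index $i$. Then $\phi_t(y_r)=0$ for $t\ge\ell_r+2$. If $\ell_r<T$, we also have $i_{\ell_r+1}\ne i$: either the query did not raise the level, or $i=i_{\ell_r}\ne i_{\ell_r+1}$. So all the omitted terms of $\psi_i$ vanish at $y_r$. The answer therefore lies in $X_i$, and it equals the exact projection. By induction, the truncated and the exact runs coincide.

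With probability at least $1/2$, Eq. (14) holds and the final level is at most $T/2$. In that case Lemma 6 gives $u_t'(y^*-\hat y)\ge T\theta$ for all $t>T/2$, where $\hat x=(\hat y,\hat h)$. Hence $\|\hat x-x^*\|^2\ge T^3\theta^2/2=R^2/32$. The expected squared error, averaged over the vectors and labels, is thus at least $R^2/64$, and the same is true for some fixed choice of them. ■

### 4.2 Adaptive and Preassigned Orders

**Proposition 2 (Lower Bound for All Methods)** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $\eta\ge5$, $k\ge1$, and every $k$-query method, some problem in $\mathcal P$ satisfies*

$$\mathbf E\big[\|\hat x-x^*\|^2\big]\ge c\,\frac{B^2}{\sigma^2}\Big(\frac1k+\min\Big\{1,\frac{\eta m^3}{k^3}\Big\}\Big).$$

*The second term is a lower bound even when $F$ is known exactly.*

*Proof.* It suffices to obtain each term separately.

For the second term, let $Q=T=2\lceil32k/m\rceil$. Starting from $i_0=1$, choose each label uniformly among the $m-1$ indexes different from the preceding one. Call level $\ell$ *quick* if the truncated oracle reaches it and leaves it within $(m-1)/8$ further projection queries.

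Condition on the seed, the vectors $u_t$, and $i_1,\ldots,i_\ell$. These determine the run until level $\ell$ is reached, and the queries that follow for as long as the level stays at $\ell$. The label $i_{\ell+1}$ is still uniform on $m-1$ values. Hence level $\ell$ is quick with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$, fewer than $T/4$ of the levels $0,\ldots,T/2-1$ are quick. In that case, reaching level $T/2$ would require more than

$$\frac T4\cdot\frac{m-1}8\ge\frac{Tm}{64}\ge k$$

queries. Thus Lemma 7 applies. The second term follows from Eq. (11) and $T\le66\max\{1,k/m\}$.

For the first term we use the standard two-point argument. Let $X_i=\Re$ for all $i$, and let $f(x,v)=\sigma(x-x^*)+Bv$, where $v$ is standard normal and $x^*=\pm B/(2\sigma\sqrt k)$. Both problems belong to $\mathcal P$. The samples are equivalent to $k$ independent normal observations with mean $-\sigma x^*$ and variance $B^2$. The Kullback-Leibler divergence between the two cases is $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. For one of the two signs, $|\hat x-x^*|\ge|x^*|$ with probability at least $1/4$, and the mean squared error is at least $B^2/(16\sigma^2k)$. ■

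For a preassigned order, we split the chain into odd and even links, as in [WoS16], and place them in two rarely used sets.

**Proposition 3 (Lower Bound for Preassigned Orders)** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $\eta\ge5$, $k\ge1$, and every $k$-query method with a preassigned order, some problem in $\mathcal P$ with exactly known $F$ satisfies*

$$\mathbf E\big[\|\hat x-x^*\|^2\big]\ge c\,\frac{B^2}{\sigma^2}\min\Big\{1,\frac{\eta m^2}{k^2}\Big\}.$$

*Proof.* Let $T=2\lceil32k/m\rceil$ and $Q=\sqrt{2T}$, and fix the dimension as in Lemma 7. There are two indexes whose expected numbers of queries sum to at most $2k/m$. Let the labels alternate between them. Only queries with these indexes can raise the level, so by Markov's inequality the final level exceeds $T/2$ with probability at most $1/16$. The result follows from Lemma 7 and Eq. (11), since $Q^2T=2T^2$. ■

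Let us compare the three propositions. Fix $\eta\ge5$ and let $k\ge m\ge2$. Proposition 1, with $x_0=0$ and the polynomial rule, and Prop. 2 together give

$$\inf_{k\text{-query methods}}\ \sup_{\mathcal P}\ \mathbf E\big[\|\hat x-x^*\|^2\big]=\Theta\left(\frac{B^2}{\sigma^2}\Big(\frac1k+\frac{m^3}{k^3}\Big)\right),$$

with constants depending only on $\eta$. The same holds if $\mathcal P$ is enlarged to allow $L=\kappa\sigma$, with constants depending also on $\kappa$.

By Prop. 3, no preassigned order attains this rate in the range $m\ll k\ll m^2$, whatever update formula it is combined with. At $k=m^{3/2}$, for example, its worst-case squared error exceeds that of the adaptive algorithm by a factor at least of order $\sqrt m$.

## 5 Application to Minimax Problems

Let $g=\max_{1\le i\le m}g_i$, where each $g_i:\Re^n\mapsto\Re$ is convex and 1-Lipschitz. An *evaluation* returns the value and a subgradient of one $g_i$ at one point. We apply our algorithm to a sequence of proximal problems over the epigraph of $g$. The regularization increases geometrically, a device similar to that of [All18].

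**Proposition 4 (Minimizing a Maximum)** *Suppose that $g$ has a minimizer within a known distance $R$ of a given point $y_0$, and let $0<\epsilon\le R$. A point $\hat y$ with $\mathbf E[g(\hat y)]-\min g\le\epsilon$ can be computed with*

$$O\big(m(R/\epsilon)^{2/3}+(R/\epsilon)^2\big)$$

*evaluations.*

*Proof.* It suffices to obtain accuracy $O(\epsilon)$. Let $x=(y,h)$ and $\bar e=(0,1)$. The functions $c_i(x)=\max\{g_i(y)-h,0\}/\sqrt2$ satisfy the conditions of Section 3.3 with $\eta=2$, where $X$ is the epigraph of $g$.

For $u\in X$ and $\sigma>0$, let $F(x)=\bar e+\sigma(x-u)$. The solution of the VI is $P=\Pi(u-\bar e/\sigma)$, which minimizes $\bar e'x+\frac\sigma2\|x-u\|^2$ over $X$. Since $u\in X$, we have $\|F(P)\|=\sigma\,\mathrm d(u-\bar e/\sigma)\le1$ and $\|P-u\|\le1/\sigma$.

Let $\delta\in(0,1]$. By Prop. 1, running $\lceil\delta^{-1}+m\delta^{-1/3}\rceil$ iterations of the polynomial rule from $u$ yields a point $x=(y,h)$ with $\mathbf E[\|x-P\|^2]=O(\delta/\sigma^2)$. With $m$ more evaluations we form $u^+=(y,\max\{h,g(y)\})\in X$. Because $\|u^+-x\|\le\sqrt2\,\|x-P\|$, we have

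$$\mathbf E\big[\|u^+-P\|^2\big]=O(\delta/\sigma^2). \tag{15}$$

Start from $u_0=(y_0,g(y_0))$, and obtain $u_{l+1}$ from $u_l$ by this procedure with

$$\sigma_l=4^l\epsilon/R^2,\qquad\delta_l=2^l\epsilon^2/R^2,\qquad l=0,\ldots,J,$$

where $J$ is the largest integer with $\delta_J\le1$. Let $P_l$ be the corresponding exact solutions.

A minimizer of $\bar e'x$ over $X$ lies within distance $\sqrt2R$ of $u_0$, so $\bar e'P_0\le\min g+\epsilon$. The minimizing property of $P_{l+1}$ gives

$$\bar e'P_{l+1}\le\bar e'P_l+\frac{\sigma_{l+1}}2\|P_l-u_{l+1}\|^2.$$

By Eq. (15), the last term has expectation $O(\delta_l/\sigma_l)=O(2^{-l}\epsilon)$. Hence $\mathbf E[\bar e'P_J]\le\min g+O(\epsilon)$.

Let $\hat y$ be the $y$-component of $u_{J+1}$. Then $g(\hat y)\le\bar e'P_J+\|u_{J+1}-P_J\|$. The last term has expectation $O(1/\sigma_J)$, and $1/\sigma_J=2^{-J}\epsilon/\delta_J\le2\epsilon$. Finally, the number of evaluations is $O\big(\sum_l(\delta_l^{-1}+m\delta_l^{-1/3})\big)$, and both series are geometric. ■

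This bound has the same order as the lower bounds reported in [CJJS21]. It removes the factors $\log^2(R/\epsilon)$ and $(\log m)^{2/3}$ from the total evaluation count in Theorem 4 of [ACJJS21]. That theorem also gives a separate bound on the number of subgradient evaluations, which we do not consider.

## 6 Concluding Remarks

For strongly monotone VIs under Assumptions 1 and 2, history-based sampling removes the factor $m$ from the leading term of the error bound of the incremental projection method, with one projection per iteration. The remaining cost of finding the important constraints is of order $m^3/k^3$. For fixed $\kappa$, fixed $\eta\ge5$, and $k\geq m\ge2$, no method based on individual projections and function samples can improve either term by more than a constant factor in the worst case.

Our bounds do not match in all the other parameters. They differ by a factor $\eta$ in the term $1/k$, and by a factor $\kappa^2$ in the term $m^3/k^3$. The hard problems have high dimension and their sets are not halfspaces, so better rates may be possible in low dimension or for linear constraints. We also do not know whether the logarithmic factor for the proportional rule is necessary.
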